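# On the number of stationary points of the variable projection functional in low-rank matrix approximation with missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

For a complete $p\times n$ data matrix in general position, with $n\ge p$, the rank-$k$ least-squares approximation problem has exactly $\binom pk$ stationary subspaces. We ask how many it must have when some entries are missing.

We answer this question for a class of observation patterns, called simple, which is defined by a finite combinatorial test and contains several standard missing data designs. If each set of observed rows occurs in enough columns, then for almost every data matrix the number of real stationary points of each Morse index is at least an explicit integer, which depends only on the pattern and on $k$. For binary weights, all these bounds are attained on a common open set of data. The minimal total is $(k+1)^{p-k}$ for dropout patterns. At rank one, it is a Catalan number when the observed sets are the intervals, and $p!$ when all observed sets occur.

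The additional points are forced by the barriers on which the variable projection functional is discontinuous. We replace the Grassmann manifold by a compact manifold on which this functional is analytic, and we show that for generic data none of its stationary points lies over a barrier.

## 1 Introduction

Consider a real $p\times n$ data matrix $\mathbf X$, nonnegative weights $\mathbf W_{ij}$ and an integer $1\le k<p$. The Weighted Low-Rank Approximation (WLRA) problem is

$$
\min_{\operatorname{rank}(\mathbf Y)\le k}\ \frac12\sum_{i,j}\mathbf W_{ij}(\mathbf X_{ij}-\mathbf Y_{ij})^2 . \tag{P0}
$$

A zero weight marks a missing entry. Variable projection methods [12, 13] write $\mathbf Y=\mathbf A\mathbf B$ and eliminate $\mathbf B$. The remaining cost function $\psi$ depends only on the subspace $L=\operatorname{ran}(\mathbf A)$, a point of the Grassmann manifold $\mathrm{Gr}(p,k)$. Terray [21] has studied its Jacobian and Hessian matrices in detail. Extending observations of Dai, Milenkovic and Kerman [6], he has also shown that missing entries create *barrier sets* on which the terms of $\psi$ are discontinuous, and he asks how these sets are related to the rest of the landscape.

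This leads to a natural question: *do the barriers force $\psi$ to have additional stationary points, whatever the data, and if so how many?*

With unit weights, $n\ge p$ and generic data, the stationary points are the $\binom pk$ subspaces spanned by $k$ left singular vectors [1, 20]. With positive weights, Morse theory on $\mathrm{Gr}(p,k)$ gives the same number as a lower bound. Ottaviani, Spaenlehauer and Sturmfels [17] count the complex critical points for positive weights, which bounds the number of real ones from above. Marchetti et al. [15] study critical points on varieties when the metric is degenerate. Yalcin et al. [22] construct particular completion problems with exponentially many spurious local minima. To our knowledge, no lower bound has been given which grows with the missing data pattern and holds for almost all data.

Our main result, Theorem 4.4, gives such a bound for every *simple* pattern, separately for each Morse index, and shows that it is exact for binary weights. The following table lists some of its values. In each line, every set of the stated kind with more than $k$ elements is the set of observed rows of sufficiently many columns.

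| Sets of observed rows | Rank | Minimal number of stationary points |
|---|---|---|
| all rows (no missing value) | $k$ | $\binom pk$ |
| all rows, or all rows but one | $k$ | $\binom pk(p-k)^k$ |
| initial segments (dropout) | $k$ | $(k+1)^{p-k}$ |
| intervals (feature tracks) | $1$ | $\frac1{p+1}\binom{2p}{p}$ |
| arbitrary subsets | $1$ | $p!$ |

For example, a generic complete $20\times68$ matrix has $1140$ stationary subspaces of dimension $3$. If instead four columns stop at each of the rows $4,5,\dots,20$, then there are at least $4^{17}>10^{10}$ of them for almost every data matrix.

The paper is organized as follows. Section 2 gives the definitions and the classical results that we use. Section 3 constructs a formulation without barriers and determines when its domain is smooth and irreducible. Section 4 counts the stationary points. Section 5 treats the standard patterns and gives a consequence for the Gauss-Newton method. Section 6 discusses the limits of these results.

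## 2 Definitions and preliminaries

We write $[p]=\{1,\dots,p\}$ and $d=k(p-k)$. For $S\subset[p]$, $\mathbb R^S$ is the subspace of $\mathbb R^p$ spanned by the unit vectors $\mathbf e_i$, $i\in S$, and $\pi_S$ is the coordinate projection onto it. The $k$-dimensional subspaces of $\mathbb R^S$ form the manifold $\mathrm{Gr}(S,k)$.

### 2.1 Observation patterns and the variable projection functional

Let $S_j=\{i:\mathbf W_{ij}>0\}$. The *pattern* is the family $\mathcal F$ of the distinct sets $S_j$, and $n_S$ is the number of columns with $S_j=S$. We assume throughout that

$$
[p]\in\mathcal F\quad\text{and}\quad |S|>k\ \text{ for all }S\in\mathcal F .
$$

The observed part of column $j$ is $\mathbf x_j=\pi_{S_j}\mathbf X_{.j}$. We identify $\mathbf X$ with a point of $\mathcal X=\prod_j\mathbb R^{S_j}$, whose dimension is denoted by $n_{obs}$. With the norm $\|\mathbf u\|_j^2=\sum_i\mathbf W_{ij}\mathbf u_i^2$ on $\mathbb R^{S_j}$, the variable projection functional is

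$$
\psi(L)=\frac12\sum_{j=1}^n\ \min_{\mathbf y\in\pi_{S_j}L}\|\mathbf x_j-\mathbf y\|_j^2 .
$$

It is analytic on the dense open set

$$
\mathcal U=\{L\in\mathrm{Gr}(p,k):\ \dim\pi_SL=k\ \text{ for all }S\in\mathcal F\}.
$$

We call the complement of $\mathcal U$ the *barrier*. It contains the barrier sets of [21, Definition 3.2], on which some $\pi_SL$ is zero, and it is their union when $k=1$.

By a *stationary point* of $\psi$ we always mean a real point of $\mathcal U$ at which the differential of $\psi$ vanishes. It is *nondegenerate* if the $d\times d$ Hessian matrix in a chart of $\mathrm{Gr}(p,k)$ is nonsingular. Its *index* is the number of negative eigenvalues of this matrix.

For $S\in\mathcal F$, choose a member $S^-$ of $\mathcal F$ of largest size among those strictly contained in $S$, and put $\delta_S=|S|-|S^-|$. If there is no such member, put $\delta_S=|S|-k$. Our hypothesis on the number of columns is

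$$
n_S\ge k+\delta_S\quad\text{for all }S\in\mathcal F . \tag{2.1}
$$

It holds as soon as $n_S\ge|S|$ for all $S$. For complete data it reads $n\ge p$.

### 2.2 Selections and exchanges

**Definition 2.1.** A *selection* $\beta$ assigns to each $S\in\mathcal F$ a $k$-element subset $\beta_S\subset S$, in such a way that

$$
\beta_S\cap S'\subset\beta_{S'}\quad\text{whenever }S'\subset S .
$$

Equivalently, the sets $\bar\beta_S=S\setminus\beta_S$ increase with $S$. This is Chernoff's condition on choice functions [5]. Taking the $k$ smallest elements of each set gives a selection, denoted by $\beta^0$.

**Definition 2.2.** For a selection $\beta$ and indices $i\ne l$, let

$$
\mathcal F_{il}=\{S\in\mathcal F:\ i\in\bar\beta_S,\ l\in\beta_S\},
$$

and join two of its members when one contains the other. A connected component $\mathcal K$ of $\mathcal F_{il}$ is *blocked* if some $S\in\mathcal K$ contains a set $S'\in\mathcal F$ with $l\notin S'$ and $i\in\bar\beta_{S'}$.

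An *exchange* of $\beta$ is a triple $(i,l,\mathcal K)$ in which $\mathcal K$ is a component that is not blocked. It acts by replacing $l$ with $i$ in $\beta_S$ for all $S\in\mathcal K$. It is *descending* if $i<l$.

We will see in Lemma 3.1 that an exchange produces another selection. The *exchange graph* is the undirected graph which joins each selection to those produced by its exchanges.

**Definition 2.3.** The pattern $\mathcal F$ is *$k$-simple* if every selection has exactly $d$ exchanges and the exchange graph is connected. We then put

$$
h(t)=\sum_\beta t^{\operatorname{des}(\beta)},
$$

where $\operatorname{des}(\beta)$ is the number of descending exchanges of $\beta$. Thus $h(1)$ is the number of selections.

A descending exchange decreases $\sum_S\sum_{l\in\beta_S}l$. To prove that the exchange graph is connected, it is therefore enough to show that a selection without descending exchanges must be $\beta^0$.

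### 2.3 Topology and algebraic geometry

A *Morse function* is a smooth function whose stationary points are all nondegenerate. For a compact manifold $\mathcal M$, let $b_{\mathcal M}(t)=\sum_q\dim H_q(\mathcal M;\mathbb Z/2)\,t^q$. We use the following classical results.

**Theorem 2.1** (Morse, see [16]). *Suppose that a Morse function on a compact manifold $\mathcal M$ has $m_q$ stationary points of index $q$. Then*

$$
\sum_qm_qt^q=b_{\mathcal M}(t)+(1+t)R(t),
$$

*where the polynomial $R$ has nonnegative integer coefficients. Every function which is sufficiently close in the $C^2$ topology is a Morse function with the same numbers $m_q$.*

**Theorem 2.2** (Smith and Floyd, see [4, Chapter III]). *If the group $\{\pm1\}^p$ acts smoothly on a compact manifold $\mathcal M$ with finitely many fixed points, then their number is at most $b_{\mathcal M}(1)$.*

**Theorem 2.3** (Borel [3, Theorem 10.4]). *An algebraic action of $(\mathbb C^*)^p$ on a nonempty complex projective variety has a fixed point.*

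We also use standard properties of the dimension of semialgebraic sets [2]. It does not increase under semialgebraic maps or under closure. If the nonempty fibers of a semialgebraic map all have dimension at most $e$ (respectively, exactly $e$), then the dimension of its domain is at most (respectively, exactly) $e$ plus that of its image.

## 3 An alternative form of the variable projection problem without barriers

### 3.1 The variety of compatible subspaces

The function $\psi$ jumps because the subspaces $\pi_SL$ can lose dimension. We therefore treat them as separate variables and define

$$
\mathcal G=\Big\{\mathcal L=(L_S)\in\prod_{S\in\mathcal F}\mathrm{Gr}(S,k):\ \pi_{S'}L_S\subset L_{S'}\ \text{ whenever }S'\subset S\Big\}.
$$

The same definition with complex subspaces gives a projective variety $\mathcal G_{\mathbb C}$, possibly reducible, whose set of real points is $\mathcal G$.

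Let $N_S$ be the annihilator of $L_S$ in $\mathbb R^S$, or in $\mathbb C^S$, for the bilinear form $\mathbf v^T\mathbf y$. It has dimension $|S|-k$, and the defining conditions become $N_{S'}\subset N_S$.

If $L_{[p]}\in\mathcal U$, then necessarily $L_S=\pi_SL_{[p]}$ for all $S$. We use this to identify $\mathcal U$ with a Zariski open subset of $\mathcal G$, and likewise over $\mathbb C$. The closure $\mathcal G^\circ$ of $\mathcal U_{\mathbb C}$ is then an irreducible component of $\mathcal G_{\mathbb C}$ of dimension $d$. It is a generalized multiview variety in the sense of Rydell [19].

The invertible diagonal matrices act on $\mathcal G_{\mathbb C}$. Their fixed points are the tuples of coordinate subspaces $L_S=\mathbb C^{\beta_S}$, where $\beta$ is a selection, and we denote such a point by $\beta$. Near it we use the chart in which $L_S$ and $N_S$ have the bases

$$
\mathbf e_l+\sum_{i\in\bar\beta_S}z^S_{il}\,\mathbf e_i\quad(l\in\beta_S),\qquad\qquad
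\mathbf e_i-\sum_{l\in\beta_S}z^S_{il}\,\mathbf e_l\quad(i\in\bar\beta_S). \tag{3.1}
$$

The *vector of an exchange* $(i,l,\mathcal K)$ has $z^S_{il}=1$ for $S\in\mathcal K$, and all its other coordinates are zero. Distinct exchanges have vectors with disjoint supports.

**Lemma 3.1.** *The vectors of the exchanges of $\beta$ form a basis of the Zariski tangent space of $\mathcal G_{\mathbb C}$ at $\beta$. Each exchange produces a selection, which is joined to $\beta$ by an irreducible curve in $\mathcal G_{\mathbb C}$.*

*Proof.* By (3.1), the inclusion $N_{S'}\subset N_S$ means that, for all $i\in\bar\beta_{S'}$ and $l\in\beta_S$,

$$
z^S_{il}-z^{S'}_{il}=\sum_{u\in\beta_{S'}\cap\bar\beta_S}z^{S'}_{iu}\,z^S_{ul}, \tag{3.2}
$$

where $z^{S'}_{il}$ is read as zero if $l\notin S'$. The linearized equations say that, for each pair $(i,l)$, the function $S\mapsto z^S_{il}$ is constant on the components of $\mathcal F_{il}$ and vanishes on the blocked ones. Hence the tangent space is contained in the span of the exchange vectors.

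On the line spanned by an exchange vector, the right-hand sides of (3.2) vanish, because only one pair $(i,l)$ occurs and $i\ne l$. This line therefore lies in $\mathcal G_{\mathbb C}$, which gives the reverse inclusion. Its limit at infinity is the tuple of coordinate subspaces produced by the exchange. This tuple belongs to $\mathcal G_{\mathbb C}$, so it is a selection. $\square$

**Theorem 3.2.** *The variety $\mathcal G_{\mathbb C}$ is smooth and irreducible if and only if $\mathcal F$ is $k$-simple. In this case $\mathcal G$ is a compact analytic manifold of dimension $d$, and $\dim(\mathcal G\setminus\mathcal U)<d$.*

*Proof.* Suppose that $\mathcal F$ is $k$-simple. The irreducible components and the singular locus of $\mathcal G_{\mathbb C}$ are closed and stable under the diagonal matrices. By Theorem 2.3, each of these sets contains a selection unless it is empty.

At a selection in $\mathcal G^\circ$, the tangent space has dimension $d=\dim\mathcal G^\circ$ by Lemma 3.1. This selection is thus a smooth point of $\mathcal G_{\mathbb C}$ and lies on no other component. Every irreducible curve through it is then contained in $\mathcal G^\circ$, and so are its neighbors in the exchange graph. By connectedness, all selections are smooth points lying only on $\mathcal G^\circ$. Hence there is no other component and no singular point.

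Conversely, suppose that $\mathcal G_{\mathbb C}$ is smooth and irreducible. By Lemma 3.1, every selection has $d$ exchanges. Let $\beta$ have no descending exchange. Choosing one function $z^S_{il}$, $S\in\mathcal K$, for each exchange $(i,l,\mathcal K)$ gives local holomorphic coordinates on $\mathcal G_{\mathbb C}$ at $\beta$, all with $i>l$.

For $|\omega|=1$, the matrix $\operatorname{diag}(\omega,\omega^2,\dots,\omega^p)$ multiplies each $z^S_{il}$ by $\omega^{i-l}$. It therefore multiplies every monomial in the local coordinates by a nonnegative power of $\omega$. Comparing Taylor series shows that every function $z^S_{il}$ with $i<l$ vanishes on $\mathcal G_{\mathbb C}$ near $\beta$. On the other hand, the points of $\mathcal U_{\mathbb C}$ whose Plücker coordinates are all nonzero are dense, and no $z^S_{il}$ vanishes there. So there is no pair $i<l$ with $i\in\bar\beta_S$ and $l\in\beta_S$. This means that $\beta=\beta^0$, and the exchange graph is connected.

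Finally, the real points of a smooth $d$-dimensional variety defined over $\mathbb R$ form a manifold of dimension $d$, and those of a proper subvariety form a set of smaller dimension. $\square$

### 3.2 Families of simple patterns

We say that $\mathcal F$ is a *building family* if $S\cup S'\in\mathcal F$ whenever $S,S'\in\mathcal F$ intersect.

We say that $\mathcal F$ is *dismantlable* if its members can be listed as $S^1=[p],S^2,\dots,S^m$ so that, for each $s\ge2$, the following two properties hold among $S^1,\dots,S^{s-1}$:

- the sets which contain $S^s$ have a least element;
- among the sets contained in $S^s$, the maximal ones are pairwise disjoint.

**Theorem 3.3.** *Let $\mathcal F$ be a building family.*

1. *$\mathcal F$ is $1$-simple.*
2. *If $\mathcal F$ is also dismantlable, then it is $k$-simple for every $k<\min_{S\in\mathcal F}|S|$.*

*Proof.* (1) Write $\beta_S=\{b(S)\}$. The selection rule says that $b(S)\in S'\subset S$ implies $b(S')=b(S)$. For each value $l$ of $b$, let $T_l$ be the union of the sets $S$ with $b(S)=l$. Then $T_l\in\mathcal F$, and $b(T_l)=l$ because $b(T_l)$ lies in one of these sets.

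Fix $i$, and let $I$ be the set of values $l\ne i$ with $i\in T_l$. It is empty if $i=b([p])$, and it contains $b([p])$ otherwise. The family $\mathcal F_{il}$ is nonempty exactly when $l\in I$. It is then connected, because $T_l$ is its largest member.

For distinct $l,l'\in I$, the set $T_l\cup T_{l'}\in\mathcal F$ selects $l$ or $l'$, so it equals $T_l$ or $T_{l'}$. The sets $T_l$, $l\in I$, thus form a chain. Moreover, $T_{l'}\subset T_l$ implies $l\notin T_{l'}$, and in this case $S'=T_{l'}$ blocks $\mathcal F_{il}$. Conversely, if some $S'$ blocks $\mathcal F_{il}$, then $l'=b(S')$ belongs to $I\setminus\{l\}$ and to $T_l$, which excludes $T_l\subset T_{l'}$.

Hence $\mathcal F_{il}$ gives an exchange exactly when $T_l$ is the smallest set of the chain. We call this index $l$ the *parent* of $i$. There is one exchange for each $i\ne b([p])$, so there are $p-1$ in all.

Suppose that none of them is descending. Then every $i\in T_l\setminus\{l\}$ has a parent which is smaller than $i$ and lies in $T_l$. Thus $l=\min T_l$ for all $l$, and $\beta=\beta^0$.

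(2) We first drop the constraints $N_S\subset\mathbb C^S$. Let $\mathcal Z_s$ be the variety of tuples $(N_{S^1},\dots,N_{S^s})$ of subspaces of $\mathbb C^p$, with $\dim N_S=|S|-k$, such that

- (a) $N_{S'}\subset N_S$ whenever $S'\subset S$;
- (b) the sum of the $N_S$ over any collection of pairwise disjoint sets is direct.

It is nonempty, since every point of $\mathcal G_{\mathbb C}$ gives such a tuple. The variety $\mathcal Z_1$ is a Grassmannian.

Over a point of $\mathcal Z_{s-1}$, condition (a) for the new subspace reads $N^-\subset N_{S^s}\subset N^+$. Here $N^+$ is attached to the least earlier set containing $S^s$, and $N^-\subset N^+$ is the sum over the maximal earlier sets contained in $S^s$. By (b), $N^-$ has constant dimension. Since (b) is an open condition, $\mathcal Z_s$ is open in a Grassmann bundle over $\mathcal Z_{s-1}$. By induction, $\mathcal Z_m$ is smooth and irreducible.

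Now let

$$
\mathcal I=\{(N,\mathbf G)\in\mathcal Z_m\times\mathrm{GL}_p(\mathbb C):\ \mathbf GN_S\subset\mathbb C^S\ \text{ for all }S\in\mathcal F\}.
$$

The condition says that, for each $i$, row $i$ of $\mathbf G$ vanishes on $\sum_{S\not\ni i}N_S$. In a building family, the maximal members which avoid $i$ are pairwise disjoint. By (a) and (b), this sum therefore has constant dimension. Hence $\mathcal I$ is open in a vector bundle over $\mathcal Z_m$.

The map $(N,\mathbf G)\mapsto(\mathbf GN,\mathbf G)$ is an isomorphism from $\mathcal I$ onto $\mathcal G_{\mathbb C}\times\mathrm{GL}_p(\mathbb C)$. This product is thus smooth and irreducible, and so is $\mathcal G_{\mathbb C}$. Theorem 3.2 concludes the proof. $\square$

**Corollary 3.1.** *Under the standing assumptions of Subsection 2.1, the following patterns are $k$-simple:*

1. *those in which any two sets of missing rows are nested or disjoint;*
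2. *the building families of intervals of $[p]$.*

*Proof.* (1) The intersection of two missing sets is one of them or is empty, so $\mathcal F$ is closed under unions. List $[p]$ first, and then the other members by increasing size. The only earlier set containing a given member is $[p]$. The earlier sets contained in it form a chain, since their missing sets intersect.

(2) List $[p]$ first, and then the other intervals by decreasing left endpoint, with ties broken by decreasing length. The earlier sets containing $[a,b]$ form a chain. The earlier sets contained in $[a,b]$ are all the members contained in $[a+1,b]$, and the maximal ones are disjoint by the building property. $\square$

*Remark 3.1.* Part (1) of Theorem 3.3 is known in another language. For $k=1$ and a building family, $\mathcal G_{\mathbb C}$ is a wonderful model of De Concini and Procesi [7], namely the toric variety of a nestohedron [11]. The selections are the trees which index the vertices of this polytope, and $h$ is its $h$-polynomial [18]. Descriptions by nested subspaces appear in [8, 10]. The matrix $\mathbf G$ in part (2) is used as in Kleiman's argument on general translates [14]. $\blacksquare$

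## 4 Number and properties of the stationary points

In this section $\mathcal F$ is $k$-simple. We extend $\psi$ from $\mathcal U$ to $\mathcal G$ by

$$
\Psi_{\mathbf X}(\mathcal L)=\frac12\sum_{j=1}^n\ \min_{\mathbf y\in L_{S_j}}\|\mathbf x_j-\mathbf y\|_j^2 .
$$

This function is analytic and semialgebraic on $\mathcal G\times\mathcal X$, because every $L_S$ has dimension $k$. Its stationary points outside $\mathcal U$ are of no use for the original problem, so the main step is to show that generic data have none.

### 4.1 Generic data

Let $\xi$ be the velocity at $\tau=0$ of a curve $\mathcal L(\tau)$ in $\mathcal G$ through $\mathcal L$. It is described by the bilinear forms

$$
\xi_S:N_S\times L_S\to\mathbb R,\qquad \xi_S(\mathbf v,\mathbf y)=\mathbf v^T\dot{\mathbf y}(0),
$$

where $\mathbf y(\tau)\in L_S(\tau)$ is any smooth curve with $\mathbf y(0)=\mathbf y$. If $S'\subset S$, then $\pi_{S'}\mathbf y(\tau)\in L_{S'}(\tau)$, and hence

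$$
\xi_S(\mathbf v,\mathbf y)=\xi_{S'}(\mathbf v,\pi_{S'}\mathbf y)\quad\text{for }\mathbf v\in N_{S'} . \tag{4.1}
$$

Let $\mathbf y_j\in L_{S_j}$ be the best approximation of $\mathbf x_j$, and let $\mathbf v_j=\operatorname{diag}(\mathbf W_{.j})(\mathbf x_j-\mathbf y_j)$, which lies in $N_{S_j}$. For fixed $\mathcal L$, the map $\mathbf X\mapsto(\mathbf y,\mathbf v)$ is a linear isomorphism from $\mathcal X$ onto the product of

$$
\mathcal Y=\prod_jL_{S_j}\qquad\text{and}\qquad\mathcal V=\prod_jN_{S_j},
$$

whose dimensions are $kn$ and $n_{obs}-kn$. Differentiating $\frac12\|\mathbf x_j-\mathbf y_j(\tau)\|_j^2$ gives

$$
D\Psi_{\mathbf X}(\mathcal L)\,\xi=-\sum_j\xi_{S_j}(\mathbf v_j,\mathbf y_j). \tag{4.2}
$$

We therefore introduce the linear map

$$
\mathbf M_{\mathbf y}:T_{\mathcal L}\mathcal G\to\mathcal V^*,\qquad \mathbf M_{\mathbf y}\,\xi=\big(\xi_{S_j}(\cdot,\mathbf y_j)\big)_{j=1,\dots,n} .
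$$

On $\mathcal U$ it is an intrinsic form of Kaufman's approximate Jacobian [13], the matrix $\mathbf M(\mathbf a)$ of [21]. The next lemma controls its rank deficiency at every point of $\mathcal G$, including those over the barrier.

**Lemma 4.1.** *Assume (2.1). For every $\mathcal L\in\mathcal G$ and every $e\ge1$, the set of $\mathbf y\in\mathcal Y$ with $\dim\operatorname{null}(\mathbf M_{\mathbf y})=e$ has dimension at most $kn-e-1$.*

*Proof.* Choose a basis of each $L_S$. Choose a basis of each $N_S$, starting with a basis of $N_{S^-}$ when $S^-$ exists. Then $\xi_S$ is a matrix with $k$ columns. By (4.1), all its rows except the last $\delta_S$ are determined by $\xi_{S^-}$.

Fix integers $r_S\ge0$, not all zero, and put $\rho=\sum_Sn_Sr_S$. Let $\mathcal T$ be the set of tangent vectors with $\operatorname{rank}(\xi_S)=r_S$ for all $S$. We bound its dimension by taking the sets $S$ in order of increasing size. Once the earlier matrices are fixed, $\xi_S$ is determined by its row space, which has $r_S(k-r_S)$ parameters, and by $\delta_S$ vectors in this space. With (2.1), this gives

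$$
\dim\mathcal T\le\sum_Sr_S(k+\delta_S-r_S)\le\rho-\sum_Sr_S^2\le\rho-1 .
$$

For $\xi\in\mathcal T$, the equation $\mathbf M_{\mathbf y}\xi=0$ imposes $r_{S_j}$ independent linear conditions on each $\mathbf y_j$. It thus defines a subspace of codimension $\rho$ in $\mathcal Y$. There are finitely many choices of the ranks, so

$$
\dim\{(\xi,\mathbf y):\ \xi\ne0,\ \mathbf M_{\mathbf y}\xi=0\}\le kn-1 .
$$

The fiber of this set over each $\mathbf y$ in the statement has dimension $e$, and the result follows. $\square$

**Theorem 4.2.** *Assume (2.1). There is a closed semialgebraic set $\mathcal E\subset\mathcal X$ of dimension less than $n_{obs}$ with the following property. For $\mathbf X\notin\mathcal E$, every stationary point of $\Psi_{\mathbf X}$ lies in $\mathcal U$ and is nondegenerate, and $\mathbf M_{\mathbf y}$ is injective there.*

*Proof.* Let $\mathcal C$ be the set of pairs $(\mathcal L,\mathbf X)$ with $D\Psi_{\mathbf X}(\mathcal L)=0$, and let $\mathcal C_e$ be the subset on which $\dim\operatorname{null}(\mathbf M_{\mathbf y})=e$. By (4.2), stationarity means that $\mathbf v$ annihilates the range of $\mathbf M_{\mathbf y}$. For given $(\mathcal L,\mathbf y)$, these vectors $\mathbf v$ form a space of dimension $n_{obs}-kn-d+e$.

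For $e\ge1$, Lemma 4.1 gives

$$
\dim\mathcal C_e\le d+(kn-e-1)+(n_{obs}-kn-d+e)=n_{obs}-1 .
$$

By Theorem 3.2, the part of $\mathcal C_0$ with $\mathcal L\notin\mathcal U$ has dimension at most

$$
(d-1)+kn+(n_{obs}-kn-d)=n_{obs}-1 .
$$

The projections of all these sets to $\mathcal X$ thus have dimension less than $n_{obs}$.

The set $\mathcal C_0$ is open in $\mathcal C$. At each of its points, the map $(\mathcal L,\mathbf X)\mapsto D\Psi_{\mathbf X}(\mathcal L)\in\mathbb R^d$, written in a chart, has a surjective derivative with respect to $\mathbf X$. Indeed, its derivative with respect to $\mathbf v$ is minus the transpose of the injective map $\mathbf M_{\mathbf y}$. Hence $\mathcal C_0$ is a manifold of dimension $n_{obs}$.

The kernel of the differential of the projection $\mathcal C_0\to\mathcal X$ is the null space of the Hessian of $\Psi_{\mathbf X}$ at $\mathcal L$. By Sard's theorem, the data with a degenerate stationary point in $\mathcal C_0$ form a null set. This set is semialgebraic, so its dimension is less than $n_{obs}$. We take for $\mathcal E$ the closure of its union with the projections above. $\square$

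### 4.2 Uncorrelated data

Given symmetric matrices $\mathbf C_S$ acting on $\mathbb R^S$, define on $\mathcal G$

$$
\Phi_{\mathbf C}(\mathcal L)=\frac12\sum_{S\in\mathcal F}\operatorname{Tr}\big(\mathbf C_S(\mathbf I-\mathbf P_S)\big),
$$

where $\mathbf P_S$ is the Euclidean orthogonal projector of $\mathbb R^S$ onto $L_S$. For binary weights,

$$
\Psi_{\mathbf X}=\Phi_{\mathbf C}\qquad\text{with}\qquad\mathbf C_S=\sum_{j:\,S_j=S}\mathbf x_j\mathbf x_j^T . \tag{4.3}
$$

**Theorem 4.3.** *Let $\mathbf D=\operatorname{diag}(\mu_1,\dots,\mu_p)$ with $\mu_1>\dots>\mu_p$, and let $\mathbf D_S$ be its restriction to $\mathbb R^S$. If $\mathbf C_S=c_S\mathbf D_S$ with all $c_S>0$, then $\Phi_{\mathbf C}$ is a Morse function on $\mathcal G$. Its stationary points are the selections, and the index of $\beta$ is $\operatorname{des}(\beta)$. Moreover,*

$$
b_{\mathcal G}(t)=h(t).
$$

*Proof.* The matrices $\exp(\tau\mathbf D)$ act on $\mathcal G$. Along their orbits,

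$$
\dot{\mathbf P}_S=(\mathbf I-\mathbf P_S)\mathbf D_S\mathbf P_S+\mathbf P_S\mathbf D_S(\mathbf I-\mathbf P_S),
$$

and therefore

$$
\frac{d}{d\tau}\Phi_{\mathbf C}=-\sum_Sc_S\,\|(\mathbf I-\mathbf P_S)\mathbf D_S\mathbf P_S\|_F^2 .
$$

At a stationary point, each $L_S$ is thus invariant under $\mathbf D_S$. Since the $\mu_i$ are distinct, $L_S$ is a coordinate subspace, and the point is a selection.

Conversely, in the chart (3.1) at a selection $\beta$,

$$
\Phi_{\mathbf C}=\Phi_{\mathbf C}(\beta)+\frac12\sum_Sc_S\sum_{i\in\bar\beta_S,\ l\in\beta_S}(\mu_l-\mu_i)(z^S_{il})^2+O(\|z\|^4).
$$

There is no linear term. So $\beta$ is stationary, and the Hessian on $\mathcal G$ is the restriction of the ambient Hessian to $T_\beta\mathcal G$. The exchange vectors are a basis of this space and have disjoint supports, so they diagonalize the Hessian. The diagonal entry for $(i,l,\mathcal K)$ is $(\mu_l-\mu_i)\sum_{S\in\mathcal K}c_S$. It is nonzero, and it is negative exactly when $i<l$.

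Theorem 2.1 now gives $h=b_{\mathcal G}+(1+t)R$. The diagonal sign matrices act on $\mathcal G$, and their fixed points are also the selections. By Theorem 2.2, $h(1)\le b_{\mathcal G}(1)$. Hence $R=0$. $\square$

*Remark 4.1.* Up to an affine change, this function $\Phi_{\mathbf C}$ is a component of the moment map of the diagonal torus. The fact that such functions compute the Betti numbers modulo $2$ of a real locus goes back to Duistermaat [9]. The theorem also shows that $h$ does not depend on the numbering of the rows. $\blacksquare$

### 4.3 The minimal number of stationary points

Let $m_q$ be the number of stationary points of $\psi$ of index $q$, and let $m_{\mathbf X}(t)=\sum_qm_qt^q$.

**Theorem 4.4.** *Let $\mathbf W$ be a nonnegative weight matrix whose pattern is $k$-simple and satisfies (2.1).*

1. *For every $\mathbf X$ outside a closed set $\mathcal E$ of measure zero, $\psi$ has finitely many stationary points, all nondegenerate, and*

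   $$
   m_{\mathbf X}(t)=h(t)+(1+t)R_{\mathbf X}(t),
   $$

   *where $R_{\mathbf X}$ has nonnegative integer coefficients. In particular, $m_q$ is at least the number of selections with $q$ descending exchanges, and there are at least $h(1)$ stationary points.*

2. *If the weights are binary and $n_S\ge|S|$ for all $S$, then $m_{\mathbf X}=h$ on a nonempty open subset of $\mathcal X\setminus\mathcal E$.*

*Proof.* (1) By Theorem 4.2, $\Psi_{\mathbf X}$ is a Morse function on the compact manifold $\mathcal G$, and its stationary points are exactly those of $\psi$. The formula follows from Theorems 2.1 and 4.3.

(2) Take $\mathbf D$ as in Theorem 4.3, with $\mu_p>0$. Since $n_S\ge|S|$, there are data $\mathbf X_0$ for which $\mathbf C_S=\mathbf D_S$ in (4.3). By Theorems 4.3 and 2.1, the stationary points of $\Psi_{\mathbf X}$ are counted by $h$ for all $\mathbf X$ in an open neighborhood of $\mathbf X_0$. Removing $\mathcal E$ from this neighborhood leaves a nonempty open set, on which all these points lie in $\mathcal U$. $\square$

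The lower bound does not depend on the values of the nonzero weights. It holds with probability one for any signal matrix, as soon as noise with a density is added, however small this noise is. The next corollary shows that equality is the typical outcome in a standard statistical model.

**Corollary 4.1.** *Let the columns of $\mathbf X$ be independent copies of a random vector which has a density, and whose second moment matrix is diagonal with distinct entries. Let the sets $S_j$ be independent and identically distributed, independent of $\mathbf X$, with support a $k$-simple pattern. With binary weights, almost surely $m_{\mathbf X}=h$ for all sufficiently large $n$.*

*Proof.* Renumber the rows so that the second moment matrix is a matrix $\mathbf D$ as in Theorem 4.3. By the strong law of large numbers, $n^{-1}\mathbf C_S\to\Pr(S_1=S)\,\mathbf D_S$ almost surely. Hence $n^{-1}\Psi_{\mathbf X}$ converges in $C^2(\mathcal G)$ to a function covered by Theorem 4.3, and its stationary points are eventually counted by $h$.

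Almost surely, (2.1) also holds eventually. For each $n$ and each pattern satisfying (2.1), the conditional probability that $\mathbf X\in\mathcal E$ is zero. So, almost surely, these stationary points all lie in $\mathcal U$ for all large $n$. $\square$

*Remark 4.2.* The lower bound transfers to (P0). For $\mathbf X\notin\mathcal E$, let $L=\operatorname{ran}(\mathbf A)$ be stationary, with optimal factor $\mathbf B$. Suppose that $\mathbf w^T\mathbf B=0$ for some $\mathbf w\ne0$. For $\mathbf u\notin L$, the velocity of $\operatorname{ran}(\mathbf A+\tau\mathbf u\mathbf w^T)$ would then be a nonzero null vector of $\mathbf M_{\mathbf y}$, which Theorem 4.2 excludes. Thus $\mathbf A\mathbf B$ has rank $k$ and range $L$. By [21, Theorems 5.7 and 3.7], the matrices $\mathbf A\mathbf B$ obtained in this way are distinct first-order stationary points of (P0). $\blacksquare$

*Remark 4.3.* A small regularization does not remove these points. Give the missing entries the value $0$ and the weight $\lambda$, as in the cost function $g_\lambda$ of [21, Subsection 3.3]. The resulting functional is analytic in $(L,\lambda)$ near $\mathcal U\times\{0\}$. For fixed $\mathbf X\notin\mathcal E$, the implicit function theorem shows that every stationary point persists, with its index, for small $\lambda>0$. $\blacksquare$

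## 5 Application to standard patterns and to the Gauss-Newton method

### 5.1 Explicit counts

The Gaussian binomial coefficient is denoted by $\binom ab_t$.

**Theorem 5.1.** *The following patterns are $k$-simple and have the stated counts.*

1. *Dropout. If $\mathcal F=\{[p_1],\dots,[p_m]\}$ with $k=p_0<p_1<\dots<p_m=p$, then*

   $$
   h(t)=\prod_{s=1}^m\binom{k+p_s-p_{s-1}}{k}_t .
   $$

   *If every length from $k+1$ to $p$ occurs, this is $(1+t+\dots+t^k)^{p-k}$.*

2. *Isolated missing values. If $p\ge k+2$ and $\mathcal F$ consists of $[p]$ and all the sets $[p]\setminus\{i\}$, then $h(1)=\binom pk(p-k)^k$.*

3. *Tracks. If $\mathcal F$ consists of all the intervals with more than $k$ elements, then $h(1)\ge(k+1)^{p-k}$. For $k=1$,*

   $$
   h(t)=\sum_{q=0}^{p-1}\frac1p\binom pq\binom p{q+1}t^q,\qquad h(1)=\frac1{p+1}\binom{2p}p .
   $$

4. *Scattered missing values. If $k=1$ and $\mathcal F$ consists of all the sets which miss at most $g$ rows, where $g\le p-2$, then $h(1)=p(p-1)\cdots(p-g)$. For $g=p-2$ we have $h(1)=p!$, and the coefficient of $t^q$ is the Eulerian number of permutations of $[p]$ with $q$ descents.*

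*Proof.* Simplicity follows from Corollary 3.1 in cases (1) to (3), and from Theorem 3.3(1) in case (4).

(1) The subspace $L_{[p_1]}$ is arbitrary. Given $L_{[p_{s-1}]}$, the next subspace is any $k$-dimensional subspace of $L_{[p_{s-1}]}\oplus\mathbb R^{[p_s]\setminus[p_{s-1}]}$. So $\mathcal G$ is a tower of real Grassmann bundles. By the Leray-Hirsch theorem, $b_{\mathcal G}=h$ is the product of the polynomials of the fibers, which are the stated Gaussian coefficients.

(2) Choose $\beta_{[p]}$ in $\binom pk$ ways. For $i\notin\beta_{[p]}$, the set $[p]\setminus\{i\}$ must select $\beta_{[p]}$. For each of the $k$ indices $i\in\beta_{[p]}$, it selects $\beta_{[p]}\setminus\{i\}$ and any one of the $p-k$ indices outside $\beta_{[p]}$.

(3) Choose the singleton $\bar\beta_S$ freely on each of the $p-k$ intervals of length $k+1$, and put $\bar\beta_S=\emptyset$ on the intervals of length $k$. This choice extends to a selection by induction on the length. Indeed, $\bar\beta_{[a+1,b]}$ and $\bar\beta_{[a,b-1]}$ each add one element to $\bar\beta_{[a+1,b-1]}$. Their union is therefore contained in a subset of $[a,b]$ of the size required for $\bar\beta_{[a,b]}$.

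For $k=1$, the index $r$ selected by $[p]$ is selected by every interval containing it. What remains is a pair of independent selections on $[1,r-1]$ and $[r+1,p]$. The selections are thus the binary search trees on $[p]$, with parents as in the proof of Theorem 3.3. Descending exchanges correspond to left children, whose distribution is given by the Narayana numbers.

(4) For $s=1,\dots,g+1$, let $w_s$ be the index selected by $[p]\setminus\{w_1,\dots,w_{s-1}\}$. Every $S\in\mathcal F$ must select the first $w_s$ that it contains. Conversely, this rule defines a selection for every sequence of $g+1$ distinct indices. For $g=p-2$, the sequence extends uniquely to a permutation. The parent of $w_{s+1}$ is then $w_s$, so descending exchanges correspond to descents. $\square$

For dropout with all lengths, for tracks, and in case (4) with $g=p-2$, we have $\delta_S=1$ for every $S$. The lower bound then needs only $k+1$ columns for each observed set.

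Case (4) covers entries which are missing independently with a fixed probability in $(0,1)$. For fixed $p$ and large $n$, all observed sets then occur, and the columns with fewer than two observations are discarded. Under the distributional assumptions of Corollary 4.1, the rank-one problem eventually has exactly $p!$ stationary points, against $p$ for the complete data.

### 5.2 The Gauss-Newton flow across the barrier

The conclusion of [21] asks how an algorithm may get past the barrier. For simple patterns, the Golub-Pereyra direction does so without modification, at least in continuous time.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.4(2), the following holds for almost every $\mathbf X$. The Golub-Pereyra Gauss-Newton correction, viewed as a vector field on $\mathcal U$, extends to an analytic vector field on $\mathcal G$. Every integral curve which starts in $\mathcal U$ exists for all positive times, meets $\mathcal G\setminus\mathcal U$ at finitely many times, and converges to a stationary point in $\mathcal U$. For almost every starting point, the limit is a local minimizer.*

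*Proof.* For almost every $\mathbf X$, we have $\mathbf X\notin\mathcal E$ and all the matrices $\mathbf C_S$ in (4.3) are nonsingular. The residual map $\mathbf r(\mathcal L)=((\mathbf I-\mathbf P_{S_j})\mathbf x_j)_j$ is analytic on $\mathcal G$. If $D\mathbf r\,\xi=0$, then $\dot{\mathbf P}_S\mathbf C_S=0$ for every $S$, so $\xi=0$. Hence $\|D\mathbf r\,\xi\|^2$ is an analytic Riemannian metric on $\mathcal G$.

The Gauss-Newton correction minimizes $\|\mathbf r+D\mathbf r\,\xi\|$. By the normal equations, it is minus the gradient of $\Psi_{\mathbf X}$ in this metric. The gradient flow of a Morse function on a compact manifold exists for all times, and each of its trajectories converges to a stationary point. These points lie in $\mathcal U$ by Theorem 4.2. The stable manifolds of those of positive index have measure zero.

Finally, $\mathcal G\setminus\mathcal U$ is the zero set of the analytic function $\prod_S\det(\mathbf Q^T\pi_S\mathbf Q)$, where the columns of $\mathbf Q$ are an orthonormal basis of $L_{[p]}$. Along a trajectory which starts in $\mathcal U$, this function is analytic in time and is nonzero at the start and for all large times. It therefore has finitely many zeros. $\square$

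## 6 Conclusions and discussion

The barriers of the variable projection functional change the topology of its natural domain. For a simple pattern, this domain is a compact manifold whose Betti numbers are given by counting selections. For generic data, every stationary point required by this topology is a stationary point of the original problem, with finite factors. The count $\binom pk$ of the complete case is then replaced by a number which can be exponential or factorial in $p$ at fixed rank, and which cannot be improved for binary weights.

These results do not imply that the problem is hard to solve. The constant coefficient of $h$ is $1$, so no spurious local minimum is forced, and the flow of Corollary 5.1 almost surely avoids the saddle points. They do give a lower bound on the output of any method which certifies a global minimum by listing all real stationary points. Corollary 5.1 concerns the continuous flow only, and we make no claim about discrete iterations.

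Two limitations remain. First, condition (2.1) requires repeated observed sets, so it excludes square matrices with independently missing entries. Second, not every pattern is simple. For $k=2$, $p=5$ and all sets of at least three rows, the selection $\beta^0$ has one exchange for each of the pairs $(i,l)=(3,1)$ and $(3,2)$, two for $(4,3)$ and three for $(5,4)$, whereas $d=6$. The variety $\mathcal G_{\mathbb C}$ is then singular, and its singular points may account for part of the topology. The minimal number of stationary points for such patterns is open.
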